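# Split closures of extended formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split cuts can gain strength in an extended formulation, and one round of them can describe a polytope that no small linear program describes. Lower bounds for extended formulations therefore do not apply directly once cuts are added. We show that bounds on approximation nevertheless carry over to a broad class of formulations. Take a linear or semidefinite formulation of a Boolean constraint satisfaction problem on $n$ variables, with arbitrary continuous variables and with integer variables that are polynomials of bounded degree in the original ones. Up to a factor $1+\varepsilon$, $r$ rounds of split closure can be replaced by a relaxation without cuts that is $n^{O(r)}$ times larger. A similar statement holds for multi-branch and lattice-free cuts. Consequently, in such a formulation of subexponential size $\exp(o(n/\log^2 n))$, almost linearly many rounds do not improve on the random assignment bound for Max-3SAT. For rational linear formulations with $p$ arbitrary integer variables, we show that one round can be approximately replaced at the cost of a factor exponential in roughly $p^{2/3}$, rather than in $p$.

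## 1. Introduction

Balas [2] introduced intersection cuts in 1971. Two decades later, Cook, Kannan and Schrijver [12] defined the split closure of a Mixed Integer Linear Program (MILP). Andersen, Cornuéjols and Li [1] joined the two notions by proving that the intersection cuts from all bases describe this closure. Computations by Balas and Saxena [4] then showed that the closure is often very strong.

Its strength depends on the formulation. Bodur, Dash and Günlük [7] showed that additional continuous variables can improve it. Indeed, every mixed 0–1 set has an extended formulation, possibly of exponential size, whose split closure is integral. This raises a basic question. How good a bound can be obtained by choosing the best formulation of moderate size and then adding many rounds of cuts?

Without cuts, strong limits are known [11, 17, 18]. They do not settle the question, because cuts can accomplish what additional variables cannot. The matching polytope is the split closure of a small linear program, yet its extension complexity is exponential [22].

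With cuts, Singh and Talwar [23] proved that the gaps of the standard relaxations of Max-Cut and related problems survive many rounds of Chvátal–Gomory cuts. For packing problems, Mastrolilli [20] approximated the Chvátal–Gomory closure by semidefinite programs, and Eisenbrand, Fiorini, Rohwedder and Wei [14] approximated it by linear programs. Cevallos, Weltge and Zenklusen [9] showed that $p$ integer variables can be approximately eliminated from any MILP at the cost of a factor $(1+p/\varepsilon)^{O(p)}$ in size. For a problem with $n$ binary decisions, this gives no information once $p\ge n$.

In this paper we eliminate the cuts instead of the integer variables. This transfers the known limits on approximation to formulations strengthened by cuts, with no restriction on the number of cuts or on their coefficients.

### 1.1. Notation

Let $X$ be a finite set of solutions. Unless stated otherwise, $X=\{0,1\}^n$. A *formulation* of $X$ consists of a convex set $Q\subseteq\mathbb R^N$, a set $N_I$ of $p$ integer coordinates, and a point $y(z)\in Q$ for each $z\in X$, with $y_j(z)\in\mathbb Z$ for $j\in N_I$. Each objective $F:X\to\mathbb R$ of the problem is represented by an affine function $c_F$ with $c_F(y(z))=F(z)$. As in [11], the set $Q$ does not depend on the objective. All objectives are maximized.

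The formulation is *linear of size $m$* if $Q$ is defined by $m$ linear inequalities. It is *semidefinite of size $m$* if $Q$ is defined by a linear matrix inequality of order $m$. In both cases linear equations are allowed and are not counted.

A formulation of $\{0,1\}^n$ has *degree $d$* if, for each $j\in N_I$, the function $z\mapsto y_j(z)$ is a polynomial of degree at most $d$. No condition is placed on the continuous coordinates. For example, the node and edge variables of Max-Cut have degree at most 2, and the clause indicators of Max-3SAT have degree at most 3. Extended formulations in the sense of [7] add only continuous variables, so they preserve the degree. Polynomials are always written in multilinear form. By Möbius inversion, a polynomial that is integer-valued on $\{0,1\}^n$ has integer coefficients.

For a convex set $P\subseteq \mathbb R^N$, the *$t$-dimensional lattice closure* [13] is

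$$LC_t(P):=\bigcap_G \mathrm{Conv}\{y\in P: Gy\in\mathbb Z^t\},$$

where $G$ ranges over the integer $t\times N$ matrices whose columns outside $N_I$ are zero. The set $SC(P):=LC_1(P)$ is the split closure. All $t$-branch split cuts, and all intersection cuts from lattice-free convex sets in $\mathbb R^t$, are valid for $LC_t(P)$. The bound after $r$ rounds is

$$\beta_{r,t}(F):=\sup\{c_F(y):y\in LC_t^r(Q)\},\qquad \beta_r(F):=\beta_{r,1}(F).$$

A *relaxation* is a set $R$ of linear functionals $\lambda$ on $\mathbb R^X$ that satisfy $\lambda(1)=1$, such that $R$ contains the evaluation at every $z\in X$. It is a formulation without integer variables, and its size is measured as above. Its bound is $\beta_R(F):=\sup_{\lambda\in R}\lambda(F)$. The mean of a function $f$ over a finite set $Y$ is denoted $\mathbb E_Y f$.

### 1.2. Main contributions

Our first contribution (Theorem 1) replaces $r$ rounds of $LC_t$, applied to a formulation of bounded degree, by a relaxation that is $n^{O(rt^7)}$ times larger and almost as strong. This yields optimal integrality gaps for Max-Cut, Max-3XOR and Max-3SAT that hold for all such formulations up to a stated size (Corollary 1).

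Our second contribution (Theorem 2) concerns rational linear formulations with arbitrary integer variables. It combines the intersection cuts of [1] with the reverse Minkowski theorem. It yields integrality gaps when there are up to about $n^{3/2}$ integer variables (Corollary 2).

Sect. 2 states the results. Sect. 3 proves Theorem 1 and Sect. 4 proves Theorem 2. Neither of these two sections relies on the other. Sect. 5 derives the integrality gaps.

## 2. Outline

### 2.1. Formulations of bounded degree

We begin with an example of what one round can do. For each parity equation $z_i+z_j+z_k\equiv b_e \pmod 2$, introduce integer variables $v_e\in[0,1]$ and $w_e$ with

$$z_i+z_j+z_k+v_e=b_e+2w_e .$$

This formulation has degree 3, and $v_e$ indicates that the equation is violated. An inconsistent system contains a set $S$ of equations in which every variable occurs an even number of times and $\sum_{e\in S}b_e$ is odd. Adding these equations and rounding gives the split cut $\sum_{e\in S}v_e\ge1$. Thus one round detects every inconsistent system, whereas sum-of-squares proofs may need degree $\Omega(n)$ [16].

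When $S$ is large, however, this cut is satisfied as soon as each equation is violated with a small probability. We show that the same phenomenon occurs for all cuts, in all rounds.

Fix $0<\delta\le 1/2$. Given $z\in X$, let $\tilde z$ be obtained by flipping each coordinate independently with probability $\delta$. Define $TF(z):=\mathbb E\,F(\tilde z)$.

**Theorem 1.** *Consider a linear (respectively, semidefinite) formulation of $\{0,1\}^n$ of size $m$ and degree $d\ge1$. Let $r,t,D$ be positive integers with*

$$34\,d^2(2/\delta)^{2d}\,t^7r\le D\le n .$$

*There is a linear (respectively, semidefinite) relaxation $R$ of size at most $(m+1)(4en/D)^D$ such that every objective $F$ satisfies*

$$\beta_R(TF)\le\beta_{r,t}(F). \tag{1}$$

*If $F$ is a sum of nonnegative functions of at most $k\le D$ variables each, then also*

$$(1-\delta)^k\beta_R(F)\le \beta_{r,t}(F). \tag{2}$$

The theorem of [1] says that a split cut needs only a basis of constraints, and it does not extend to general disjunctions. Theorem 1 rests on a different kind of locality. After noise is added, each disjunction can be dealt with by examining a few of the variables $z_j$, and this remains true for $t>1$.

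### 2.2. Integrality gaps

For Max-Cut, Max-3XOR and Max-3SAT, the objective $F$ is the fraction of constraints satisfied. We also consider quadratic maximization, Max-QP. Put $x_i:=1-2z_i$. For $a\in\{-1,1\}^n$, let

$$F_a(z):=-\sum_{i\ne j}a_ia_jx_ix_j=n-(a^Tx)^2 .$$

These are affine objectives on the cut polytope, and $\max F_a\le n$.

**Corollary 1.** *Fix $d$, $\varepsilon>0$ and $\gamma\ge1$. There is $c>0$ such that the following hold for all large $n$ and every formulation of degree $d$ and size $m$.*

(i) *Max-Cut. If the formulation is linear, $m\le2^{n^c}$ and $r,t\le n^c$, then some instance has $\beta_{r,t}(F)\ge(2-\varepsilon)\max F$.*

(ii) *Max-3XOR and Max-3SAT. If the formulation is linear or semidefinite, $m\le\exp(cn/\log^2n)$ and $rt^7\le cn/\log^3n$, then some instance has $\beta_{r,t}(F)\ge1-\varepsilon$, although $\max F\le\frac12+\varepsilon$ for Max-3XOR and $\max F\le \frac78+\varepsilon$ for Max-3SAT.*

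(iii) *Max-QP. If the formulation is linear, $m\le2^{cn}$ and $rt^7\le cn$, then $\beta_{r,t}(F_a)>\gamma n$ for some $a$.*

The ratios in (i) and (ii) are those achieved by a random assignment. In (iii), with $t=1$, both the exponent in the size and the number of rounds are optimal up to the constant $c$. Indeed, $2^n$ inequalities give an exact formulation, and the standard linearization has split rank at most $n$ by sequential convexification [3].

### 2.3. Arbitrary integer variables

Now let $X$ be any finite set, for instance the vertex set of the mixed integer hull of a bounded MILP. Put $\ell:=1+\log_2|X|$ and $h(s):=Cs^{2/3}\log^3 s$, where $C$ is a sufficiently large absolute constant.

**Theorem 2.** *Consider a rational linear formulation of $X$ of size $m$ with $p\geq 1$ integer variables, and let $0<\varepsilon\le1$.*

(i) *There is a linear relaxation $R$ of size at most $(m+1)\,\ell\, e^{h(2p/\varepsilon)}$ such that every objective $F$ satisfies*

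$$\beta_R(F)\le\beta_1(F)+\varepsilon\,(\beta_1(F)-\min F).$$

(ii) *For each $r\ge1$ there is a set $\mathcal D$ of at most $(m+1)(\ell\, e^{h(2pr/\varepsilon)})^r$ nonnegative functions on $X$ with the following property. Whenever $f=\beta_r(F)-F$ is finite, some $f'\in\mathrm{Cone}(\mathcal D)$ satisfies $f'\ge f$ and $\mathbb E_Xf'\le(1+\varepsilon)\mathbb E_Xf$.*

**Corollary 2.** *Fix $\varepsilon>0$ and $\gamma\ge1$. There is $c>0$ such that the following hold for all large $n$ and every rational linear formulation of size $m$ with $p\ge1$ arbitrary integer variables.*

(i) *If $m\le\exp(cn/\log^2n)$ and $p\le n^{3/2}/\log^8n$, then the conclusion of Corollary 1(ii) holds for $r=t=1$.*

(ii) *If $m\le2^{cn}$ and $r^5p^2\le cn^3/\log^9n$, then $\beta_r(F_a)>\gamma n$ for some $a$.*

We do not know whether these constant gaps persist when a formulation may use any polynomial number of integer variables of unbounded degree.

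## 3. Lattice closures of formulations of bounded degree

The proof of Theorem 1 uses a dichotomy. Either fixing a few variables simplifies the disjunction, or the noise on a few variables spreads the point over many lattice hyperplanes in every direction that is not already constant. Sect. 3.1 establishes the dichotomy. Sect. 3.2 shows that a point spread in this way cannot be cut off. Sect. 3.3 constructs the relaxation.

The idea that a perturbed point survives Chvátal–Gomory cuts with large coefficients appears in [23]. The use of lattice width in Sect. 3.2 is related to [9].

### 3.1. Integer polynomials

The first lemma is proved with a classical Riesz product.

**Lemma 1.** *Let $q$ be a polynomial of degree $e\ge1$ in independent 0–1 random variables $\zeta_j$, each of variance $v$. Suppose $q$ has $\kappa$ pairwise disjoint monomials of degree $e$ with nonzero integer coefficients. Then $\mathbb E|q-\mathbb Eq|\ge v^e\sqrt\kappa/2$.*

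*Proof.* Let $M_1,\dots,M_\kappa$ be the supports of these monomials, and let $c_1,\dots,c_\kappa$ be their coefficients. Define

$$\psi_k:=\mathrm{sign}(c_k)\prod_{j\in M_k}(\zeta_j-\mathbb E\zeta_j),\qquad \chi:=\mathrm{Im}\prod_{k=1}^\kappa\Big(1+\frac{\mathrm i\,\psi_k}{\sqrt\kappa}\Big).$$

Then $\mathbb E\chi=0$ and $|\chi|\le(1+1/\kappa)^{\kappa/2}<2$.

For nonempty $S$, the product $\prod_{k\in S}\psi_k$ is orthogonal to every monomial whose support does not contain $\bigcup_{k\in S}M_k$. Since $q$ has degree $e$, only singletons $S$ contribute to $\mathbb E[\chi q]$. Hence

$$\mathbb E[\chi\,(q-\mathbb Eq)]=\kappa^{-1/2}\sum_k|c_k|\,v^e\ge v^e\sqrt\kappa .$$

The bound on $|\chi|$ gives the result. □

Let $g:\{0,1\}^I\to\mathbb Z^t$ have components of degree at most $d$. Define

$$V_e(g):=\{u\in\mathbb R^t:\deg(u^Tg)\le e\},\qquad \Phi(g):=\sum_{e=0}^{d-1}\big(t-\dim V_e(g)\big).$$

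The subspaces $V_e(g)$ are rational, and $0\le\Phi(g)\le dt$. Fixing variables can only enlarge them. The next lemma is a vector version of an argument of Nisan and Smolensky on monomials of top degree (see [8]).

**Lemma 2.** *For every integer $\kappa\ge1$ there is $J'\subseteq I$ with $|J'|\le\kappa dt$ such that one of the following holds.*

(i) *Every way of fixing the variables in $J'$ decreases $\Phi$.*

(ii) *For every $u\notin V_0(g)$, the polynomial $u^Tg$ has $\kappa$ pairwise disjoint monomials of top degree supported in $J'$.*

*Proof.* Call $B\subseteq I$ *spanning* if, for every $u\notin V_0(g)$, some monomial of top degree of $u^Tg$ is supported in $B$.

A spanning set $B$ has a spanning subset of size at most $dt$. Indeed, let $1\le e\le d$. The coefficients of the monomials of degree $e$ supported in $B$ are linear functionals of $u$, and their common kernel in $V_e$ is $V_{e-1}$. Some $\dim V_e-\dim V_{e-1}$ of them have the same kernel in $V_e$. Over all $e$, this selects at most $t$ monomials, and the union of their supports is spanning.

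Choose disjoint spanning sets of size at most $dt$, one after another, and let $J'$ be their union. If $\kappa$ sets are found, (ii) holds. Otherwise the process stops because $I\setminus J'$ is not spanning. Then, for some $u$, the polynomial $u^Tg$ has degree $e\ge1$ and all its monomials of degree $e$ meet $J'$. Fixing $J'$ puts $u$ into $V_{e-1}$, so (i) holds. □

### 3.2. Points that survive a lattice disjunction

We use Banaszczyk's transference theorem [5]. It states that, for a Euclidean lattice of rank $k$, the covering radius times the length of a shortest nonzero dual vector is at most $k/2$.

**Lemma 3.** *Let $P\subseteq\mathbb R^N$ be convex, and let $\eta$ be a random point of $P$ with finitely many values. Let $G\in\mathbb Z^{t\times N}$, let $g^0\in\mathbb Z^t$, and let $V$ be a rational subspace of $\mathbb R^t$. Suppose that*

(i) *$u^TG\eta=u^Tg^0$ for all $u\in V$, and*

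(ii) *$\mathbb E|u^TG(\eta-\mathbb E\eta)|\ge2t^{5/2}$ for all $u\in\mathbb Z^t\setminus V$.*

*Then $\mathbb E\eta\in\mathrm{Conv}\{y\in P:Gy\in\mathbb Z^t\}$.*

*Proof.* Put $H:=V^\perp$, $\xi:=G\eta$ and $\bar\xi:=\mathbb E\xi$. By (i), $\xi\in g^0+H$. If $H=\{0\}$, then $\bar\xi=g^0$ and we are done. Otherwise, let

$$Z:=\{\mathbb E[\chi\,(\xi-\bar\xi)]:\chi \text{ is a random variable with }|\chi|\le1\}.$$

This is a symmetric polytope in $H$, with support function $u\mapsto\mathbb E|u^T(\xi-\bar\xi)|$.

The dual of the lattice $\Gamma:=\mathbb Z^t\cap H$ is the orthogonal projection of $\mathbb Z^t$ onto $H$. By (ii), the support function of $Z$ is at least $2t^{5/2}$ on every nonzero dual vector. By Minkowski's convex body theorem, the polar of $Z$ in $H$ then has finite volume, so $Z$ is full-dimensional in $H$.

John's theorem gives an ellipsoid $E$ with $E\subseteq Z\subseteq\sqrt t\,E$. In the Euclidean structure defined by $E$, nonzero dual vectors have length at least $2t^2$. By the transference theorem, every translate of $Z/(4t)$ in $g^0+H$ contains a point of $g^0+\Gamma$.

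Let $\omega_1,\dots,\omega_L$ be the points of $g^0+\Gamma$ in $\bar\xi+Z/(2t)$. We claim that $\bar\xi$ is in their convex hull. If not, some $u$ satisfies $u^T(\omega_i-\bar\xi)<0$ for all $i$. Let $b$ maximize $u^Tb$ over $Z/(4t)$. The set $\bar\xi+b+Z/(4t)$ contains some $\omega_i$, and by symmetry this point satisfies $u^T(\omega_i-\bar\xi)\ge0$. This is a contradiction. We may therefore write $\bar\xi=\sum_i\alpha_i\omega_i$ as a convex combination.

It remains to lift this combination to $P$. Choose a basis $b_1,\dots,b_k$ of $H$ in $Z$ with largest absolute determinant. By Cramer's rule, every point of $Z$ has coordinates in $[-1,1]$ in this basis. Write $b_j=\mathbb E[\chi_j(\xi-\bar\xi)]$. After centering, we have $\mathbb E\chi_j=0$ and $|\chi_j|\le2$. Also write $\omega_i-\bar\xi=\sum_j\theta_{ij}b_j$, where $|\theta_{ij}|\le1/(2t)$. Define

$$y^i:=\mathbb E\Big[\Big(1+\sum_j\theta_{ij}\chi_j\Big)\eta\Big].$$

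The weight in parentheses is nonnegative and has mean one, so $y^i\in P$. Moreover $Gy^i=\omega_i\in\mathbb Z^t$. Finally, $\sum_i\alpha_i\theta_{ij}=0$ for each $j$, which gives $\sum_i\alpha_iy^i=\mathbb E\eta$. □

### 3.3. The relaxation

Let $\hat Q$ be the set of pairs $(\alpha,w)$, with $\alpha\ge0$, that satisfy the constraints of $Q$ with the constant terms multiplied by $\alpha$. This cone has a description of size $m+1$. If $(\alpha,w)\in\hat Q$ and $\alpha>0$, then $w/\alpha\in Q$.

A *state* is a triple $s=(J,\sigma,\tau)$ with $J\subseteq\{1,\dots,n\}$, $|J|\le D$ and $\sigma,\tau\in\{0,1\}^J$. It records the values of the variables in $J$ before and after the noise. Its size is $|J|$. Let $1_\sigma$ be the indicator function of $z_J=\sigma$, and define

$$y^\tau(z):=\mathbb E[\,y(\tilde z)\mid\tilde z_J=\tau\,]\in Q.$$

Applying $\lambda$ coordinatewise to vector-valued functions, let

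$$R:=\{\lambda:\ \lambda(1)=1,\ \big(\lambda(1_\sigma),\lambda(1_\sigma y^\tau)\big)\in\hat Q\text{ for every state }(J,\sigma,\tau)\}.$$

Every evaluation belongs to $R$. The number of states is $\sum_{k\le D}\binom nk4^k\le(4en/D)^D$. Hence $R$ is a relaxation of the required type and size.

Fix $\lambda\in R$ such that $\lambda(1_\sigma)>0$ for all states. To each state associate the point

$$y_s:=\lambda(1_\sigma y^\tau)/\lambda(1_\sigma)\in Q.$$

Let $J'$ be disjoint from $J$, with $|J|+|J'|\le D$. For $\sigma',\tau'\in\{0,1\}^{J'}$, let $s(\sigma',\tau')$ be the state $(J\cup J',\sigma\sigma',\tau\tau')$. Let $\nu(\tau'|\sigma')$ be the probability that the noise turns $\sigma'$ into $\tau'$. Since $y^\tau(z)=\sum_{\tau'}\nu(\tau'|z_{J'})\,y^{\tau\tau'}(z)$, we have

$$y_s=\sum_{\sigma'}\frac{\lambda(1_{\sigma\sigma'})}{\lambda(1_\sigma)}\ \sum_{\tau'}\nu(\tau'|\sigma')\,y_{s(\sigma',\tau')}. \tag{3}$$

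Both sums are convex combinations.

Set $\kappa:=\lceil16t^5(2/\delta)^{2d}\rceil$ and $D_1:=(dt+1)\kappa dt$. The hypothesis of Theorem 1 gives $rD_1\le D$.

**Lemma 4.** *Let $0\le j\le r$. If $s$ has size at most $D-jD_1$, then $y_s\in LC_t^j(Q)$.*

*Proof.* We use induction on $j$. The case $j=0$ is clear. For $j\ge1$, put $P:=LC_t^{j-1}(Q)$ and $D':=D-(j-1)D_1$. By the induction hypothesis, the points of all states of size at most $D'$ lie in $P$.

Fix a matrix $G$ as in the definition of $LC_t$, and put $P_G:=\mathrm{Conv}\{y\in P:Gy\in\mathbb Z^t\}$. The map $g(z):=Gy(z)$ is integer-valued and has degree at most $d$. Let $g_\tau$ be its restriction to $z_J=\tau$. We prove that

$$|J|+(\Phi(g_\tau)+1)\,\kappa dt\le D'\quad\Longrightarrow\quad y_{(J,\sigma,\tau)}\in P_G. \tag{4}$$

Since $\Phi\le dt$ and $G$ is arbitrary, (4) implies the lemma.

The proof of (4) is by induction on $\Phi(g_\tau)$. Apply Lemma 2 to $g_\tau$ to obtain $J'$. In case (i), each state $s(\sigma',\tau')$ satisfies the premise of (4) with a smaller value of $\Phi$. Then (3) gives $y_s\in P_G$. This case cannot occur when $\Phi(g_\tau)=0$.

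In case (ii), fix $\sigma'$ and draw $\tau'$ from $\nu(\cdot|\sigma')$. The coordinates of $\tau'$ are independent, with variance $\delta(1-\delta)\ge\delta/2$. The random point $\eta:=y_{s(\sigma',\tau')}$ lies in $P$. By (3), it suffices to show that $\mathbb E\eta\in P_G$. We apply Lemma 3 with $V=V_0(g_\tau)$ and with $g^0$ any value of $g_\tau$.

If $u\in V$, then $u^Tg_\tau$ is the constant $u^Tg^0$, so $u^TG\eta=u^Tg^0$. Now let $u\in\mathbb Z^t\setminus V$, and let $e\geq 1$ be the degree of $u^Tg_\tau$. Expand

$$u^Tg_\tau(z)=\sum_{A\subseteq J',\ |A|\le e}q_A(z)\prod_{i\in A}z_i ,$$

where $q_A$ depends only on the variables outside $J\cup J'$ and has degree at most $e-|A|$. By the definition of $\eta$,

$$u^TG\eta=\sum_{A\subseteq J',\ |A|\le e}\frac{\lambda(1_{\sigma\sigma'}\,Tq_A)}{\lambda(1_{\sigma\sigma'})}\prod_{i\in A}\tau'_i .$$

When $|A|=e$, the function $q_A$ is an integer constant, and the fraction equals this constant. Thus $u^TG\eta$ is a polynomial of degree $e$ in $\tau'$. By case (ii), it has $\kappa$ disjoint monomials of degree $e$ with nonzero integer coefficients. Lemma 1 gives

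$$\mathbb E|u^TG(\eta-\mathbb E\eta)|\ge(\delta/2)^d\sqrt\kappa/2\ge2t^{5/2}.$$

Hence Lemma 3 applies, and (4) follows. □

*Proof of Theorem 1.* Lemma 4, applied to the empty state, gives $\lambda(Ty)\in LC_t^r(Q)$. The value of $c_F$ at this point is $\lambda(TF)$, so $\lambda(TF)\le\beta_{r,t}(F)$.

We assumed that all $\lambda(1_\sigma)$ are positive. Any $\lambda\in R$ is a limit of such functionals, obtained by mixing it with the uniform mean on $X$. This proves (1).

If $f\ge0$ depends on at most $k$ variables, then $Tf-(1-\delta)^kf$ is a nonnegative function of the same variables. It is therefore a nonnegative combination of indicators $1_\sigma$. This gives $\lambda(Tf)\ge(1-\delta)^k\lambda(f)$ for $\lambda\in R$. Summing over the terms of $F$ and using (1) proves (2). □

## 4. Split closures with arbitrary integer variables

In this section $Q$ is a rational polyhedron. Let $\Lambda$ be the additive group of functions on $X$ generated by the constant $1$ and the integer coordinates $y_j(\cdot)$. Let $\mathcal K_j$ be the cone of functions $z\mapsto c(y(z))$, where $c$ is affine and nonnegative on $SC^j(Q)$. These functions are nonnegative on $X$. By Farkas' lemma, $\mathcal K_0$ is generated by $m+1$ functions, namely $1$ and the slacks of $Q$.

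### 4.1. Slacks of intersection cuts

**Lemma 5.** *For $j\ge1$, the cone $\mathcal K_j$ is generated by $\mathcal K_{j-1}$ together with functions $f$, each associated with some $g\in\Lambda$, such that*

(i) *$f+1\in\mathcal K_{j-1}$ and $f\ge|g|-2$, and*

(ii) *on each level set of $g$, the function $f$ agrees with an element of $\mathcal K_{j-1}$.*

*Proof.* The split closure of a rational polyhedron is described by the constraints of that polyhedron and finitely many intersection cuts [1]. By Farkas' lemma, it suffices to consider the slack $f$ of an intersection cut of $SC^{j-1}(Q)$.

Let $(\pi,\pi_0)$ be its disjunction, and put $g:=\pi^Ty(\cdot)-\pi_0$. In terms of the slacks of the basis, we have $g=\varphi+U-W$ with $0<\varphi<1$. Here $U\in\mathcal K_{j-1}$ collects the terms with positive coefficients, and $-W$, with $W\in\mathcal K_{j-1}$, collects those with negative coefficients. The closed formula for the cut gives

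$$f=\frac U{1-\varphi}+\frac W\varphi-1=\frac U{\varphi(1-\varphi)}-\frac g\varphi=\frac W{\varphi(1-\varphi)}+\frac{g-1}{1-\varphi}.$$

The first expression gives (i), because $U+W\ge|g|-1$. The second gives (ii) on level sets where $g\le0$. The third gives (ii) on level sets where $g\ge1$. □

By (i), a cut whose function $g$ has a large mean absolute value is almost implied by the previous closure. We next show that all remaining disjunctions can be resolved with a small family of sets.

### 4.2. Disjunctions with small mean

We need two published results.

*Reverse Minkowski theorem* (Regev and Stephens-Davidowitz [21]). If a Euclidean lattice has rank at most $q$ and all its sublattices have determinant at least $1$, then $\sum_w e^{-\pi\theta^2\|w\|^2}\le3/2$. The sum is over the lattice, and $\theta=10(\log q+2)$.

*Embedding theorem* (Talagrand [24]). For $q\ge2$, every subspace of $L_1$ of dimension at most $q$ embeds linearly, with distortion at most $2$, into $\ell_1^k$ for some $k=O(q\log q)$.

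The following lemma plays the role of a communication protocol for integer matrices of low rank. Lovett [19] obtained a related bound for Boolean matrices by a different method.

**Lemma 6.** *Let $\Gamma$ be a Euclidean lattice of rank at most $q$, with dual $\Gamma^*$. Let $\rho_1,\rho_2>0$, and put $M:=\frac32e^{\pi\theta^2\rho_1\rho_2}$. There is a sublattice $\Gamma_1$ such that*

(i) *the vectors of $\Gamma$ of length at most $\rho_1$ lie in at most $M$ cosets of $\Gamma_1$, and*

(ii) *the vectors of $\Gamma^*$ of length at most $\rho_2$ define at most $M$ distinct functionals on $\Gamma_1$.*

*Proof.* Rescale so that $\rho_1=\rho_2$. Let $\Gamma_1$ be a sublattice of minimum determinant, where the zero lattice has determinant $1$. By minimality, $\Gamma_1$ is primitive. Let $\Gamma_2$ be the projection of $\Gamma$ onto $\Gamma_1^\perp$.

The preimage in $\Gamma$ of a sublattice $\Gamma'\subseteq\Gamma_2$ has determinant $\det\Gamma_1\det\Gamma'$. Hence $\det\Gamma'\ge1$. Similarly, if $\Gamma'$ is a primitive sublattice of $\Gamma_1^*$, then $\Gamma_1\cap(\Gamma')^\perp$ has determinant $\det\Gamma_1\det\Gamma'$. Hence all sublattices of $\Gamma_1^*$ also have determinant at least $1$.

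By the reverse Minkowski theorem, each of $\Gamma_2$ and $\Gamma_1^*$ has at most $M$ vectors of length at most $\rho_1$. A coset of $\Gamma_1$ is determined by its projection to $\Gamma_2$. The restriction of a dual vector to $\Gamma_1$ is determined by its projection to $\Gamma_1^*$. Since projections do not increase length, both statements follow. □

**Lemma 7.** *Let $Y\subseteq X$ be nonempty, $K\ge1$ and $q:=p+1$. There are a set $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ and a family $\mathcal S(Y)$ of subsets of $Y'$, with*

$$\log|\mathcal S(Y)|=O\big((Kq)^{2/3}\log^3(Kq)\big),$$

*that have the following property. If $g\in\Lambda$ and $\mathbb E_Y|g|\le K$, then $Y'$ is a disjoint union of members of $\mathcal S(Y)$ on each of which $g$ is constant.*

*Proof.* The restrictions to $Y$ of the functions in $\Lambda$ form a lattice $\Gamma$. Its span $V$ has dimension at most $q$. The embedding theorem gives a linear map $\Psi:V\to\mathbb R^k$, with $k=O(q\log q)$, such that

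$$\mathbb E_Y|g|\le\|\Psi g\|_1\le2\,\mathbb E_Y|g|\qquad(g\in V).$$

Give $V$ the Euclidean norm $\|g\|:=\|\Psi g\|_2$. For $z\in Y$, let $b_z\in V$ represent evaluation at $z$. Then $b_z\in\Gamma^*$.

We first choose $Y'$. For a standard Gaussian vector $g$ in $V$,

$$\sqrt{2/\pi}\ \mathbb E_Y\|b_z\|=\mathbb E_g\mathbb E_Y|g|\le\sqrt k\ \mathbb E_g\|g\|\le\sqrt{kq}.$$

Put $\rho_2:=3\sqrt{kq}$ and $Y':=\{z\in Y:\|b_z\|\le\rho_2\}$. Markov's inequality gives $|Y'|\ge|Y|/2$.

Next we cover the set $A:=\{g\in\Gamma:\mathbb E_Y|g|\le K\}$ by small balls. Let $s:=\lceil(Kq)^{2/3}\rceil$. For $g\in A$, round each coordinate of $(s/K)\Psi g$ toward zero. The result is an integer vector of $\ell_1$-norm at most $2s$, so there are at most $(2k+1)^{2s}$ possible results. If $g,g'\in A$ give the same result, then $\|\Psi(g-g')\|_\infty\le2K/s$ and $\|\Psi(g-g')\|_1\le4K$. Hence

$$\|g-g'\|\le\rho_1:=3K/\sqrt s .$$

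Choose one representative in $A$ for each result that occurs.

Now apply Lemma 6. Partition $Y'$ into at most $M$ classes according to the restriction of $b_z$ to $\Gamma_1$. Every function in $\Gamma_1$ is constant on each class. Choose one vector of length at most $\rho_1$ from each coset of $\Gamma_1$ that contains such a vector. Then every $g\in A$ can be written as

$$g=g_0+g_1+g_2,$$

where $g_0$ is a representative, $g_1$ is a chosen short vector, and $g_2\in\Gamma_1$.

Let $\mathcal S(Y)$ consist of the nonempty intersections of a class with a level set of some function $g_0+g_1$. This family has the required property. Since $\|g_0+g_1\|\le5K$, each such function takes at most $10K\rho_2+1$ values on $Y'$. Therefore

$$|\mathcal S(Y)|\le(2k+1)^{2s}M^2(10K\rho_2+1).$$

Finally, $\rho_1\rho_2=9K\sqrt{kq/s}=O((Kq)^{2/3}\sqrt{\log q})$, which gives the stated bound. □

### 4.3. Proof of Theorem 2

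Let $0<\varepsilon_1\le1$ and put $K:=2+1/\varepsilon_1$. Given a nonempty set $Y\subseteq X$, put $Y_0:=Y$ and $Y_{i+1}:=Y_i\setminus Y_i'$, where $Y_i'$ comes from Lemma 7. Stop when the set becomes empty. The layers $Y_i'$ partition $Y$, and there are at most $\ell$ of them.

Let $f$ and $g$ be as in Lemma 5. Call $f$ *wide on $Y_i$* if $\mathbb E_{Y_i}|g|>K$. In that case Lemma 5(i) gives

$$1\le\varepsilon_1\,\mathbb E_{Y_i}f. \tag{5}$$

If $f$ is not wide on $Y_i$, then Lemmas 7 and 5(ii) partition $Y_i'$ into members of $\mathcal S(Y_i)$, on each of which $f$ agrees with an element of $\mathcal K_{j-1}$.

*Proof of (i).* Take $Y=X$ and $\varepsilon_1=\varepsilon$. Let $\mathcal D$ consist of the products of a generator of $\mathcal K_0$ with the indicator of a member of some $\mathcal S(Y_i)$. Its cardinality is within the stated bound. Lemma 7 with $g=0$ shows that $f1_{Y_i'}\in\mathrm{Cone}(\mathcal D)$ for all $f\in\mathcal K_0$.

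We claim that

$$(f+\varepsilon\,\mathbb E_{Y_i}f)\,1_{Y_i'}\in\mathrm{Cone}(\mathcal D)\qquad\text{for all }f\in\mathcal K_1 \text{ and all } i.$$

The expression is linear in $f$, so it suffices to check the generators in Lemma 5. If $f$ is wide on $Y_i$, the claim follows from $f+1\in\mathcal K_0$ and (5). Otherwise $f1_{Y_i'}$ is already in the cone.

Add a nonnegative constant on each layer and sum over the layers. This gives $f+\varepsilon\max f\in\mathrm{Cone}(\mathcal D)$ for all $f\in\mathcal K_1$. Define

$$R:=\{\lambda:\lambda(1)=1,\ \lambda(\psi)\ge0\text{ for all }\psi\in\mathcal D\}.$$

If $\beta_1(F)$ is finite, then $f:=\beta_1(F)-F$ belongs to $\mathcal K_1$. Hence $\lambda(f)+\varepsilon\max f\ge0$ for all $\lambda\in R$, which is the required inequality. □

*Proof of (ii).* Take $\varepsilon_1=\varepsilon/(2r)$. Let $B$ be the bound on $|\mathcal S(Y)|$ in Lemma 7. For each nonempty $Y\subseteq X$ and each $j$, we construct a set $\mathcal D_j(Y)$ of at most $(m+1)(\ell(B+1))^j$ nonnegative functions on $Y$ with the following property. For every $f\in\mathcal K_j$, some $f'\in\mathrm{Cone}(\mathcal D_j(Y))$ satisfies

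$$f'\ge f\text{ on }Y,\qquad\sum_{z\in Y}f'(z)\le(1+\varepsilon_1)^j\sum_{z\in Y}f(z). \tag{6}$$

For $j=0$, take the generators of $\mathcal K_0$. For $j\ge1$, let $\mathcal D_j(Y)$ be the union of the sets $\mathcal D_{j-1}(S)$, extended by zero. Here $S$ ranges over the sets $Y_i$ and the members of the families $\mathcal S(Y_i)$.

Property (6) is preserved by nonnegative combinations. It holds for $f\in\mathcal K_{j-1}$ because $Y_0=Y$. Now let $f$ be one of the other generators in Lemma 5, and let $i^*$ be the first index for which $f$ is wide on $Y_{i^*}$.

On $Y_{i^*}$, apply the induction hypothesis to $f+1$. By (5), replacing $f$ with $f+1$ increases the sum over $Y_{i^*}$ by a factor of at most $1+\varepsilon_1$. The layers before $i^*$, or all layers if there is no such index, split into sets $S$ on which $f$ agrees with an element of $\mathcal K_{j-1}$. Apply the induction hypothesis on each of these sets. The sets used partition $Y$, so the sum of the resulting functions satisfies (6).

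Since $(1+\varepsilon_1)^r\le1+\varepsilon$, the set $\mathcal D:=\mathcal D_r(X)$ proves (ii). □

## 5. Integrality gaps

For constraint satisfaction we use two lower bounds for formulations without cuts. Each holds for every sufficiently small $\varepsilon>0$, with a constant $c'=c'(\varepsilon)>0$, and for all large $n$.

**(A)** (Kothari, Meka and Raghavendra [18].) Every linear relaxation of Max-Cut of size less than $2^{n^{c'}}$ has integrality gap at least $2-\varepsilon$.

**(B)** (Kothari and Lin [17].) Every semidefinite relaxation of Max-3XOR of size less than $\exp(c'n/\log^2n)$ gives a bound above $1-\varepsilon$ on some instance with optimum at most $\frac12+\varepsilon$. The same holds for Max-3SAT with $\frac78$ in place of $\frac12$.

Linear relaxations are a special case in (B). Our relaxations may have many variables, but these bounds depend only on the size.

For Max-QP we need a bound that tolerates a small error in the mean. Closely related bounds are due to Chakrabarti and Regev [10] and Fawzi [15]. We include a proof of the version needed here.

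It uses Beckner's inequality [6]. Let $1<s\le2$, and consider the operator on functions on $\{-1,1\}^n$ that multiplies the Fourier coefficients of degree $k$ by $(\mathrm i\sqrt{s-1})^k$. The inequality states that this operator is a contraction from $L_s$ to $L_{s/(s-1)}$, for the uniform probability measure.

**Lemma 8.** *Let $\gamma\ge1$, $n\ge5\gamma+1$ and $\varepsilon_0:=e^{-5\gamma}/3$. For $a,x\in\{-1,1\}^n$, put*

$$f(a,x):=1+\frac{(a^Tx)^2-n}{\gamma n}.$$

*Suppose $f'(a,x)=\sum_{l=1}^Mu_l(a)v_l(x)$, where all $u_l,v_l$ are nonnegative. If $f'\ge f$ and $\mathbb Ef'\le1+\varepsilon_0$, then $M\ge\varepsilon_0\,2^{(n-1)/(10\gamma)}/n$.*

*Proof.* All means are uniform. We have $\mathbb Ef=1$ and $0\le f\le n$. Choose $\vartheta\in(0,\pi/4]$ with $\tan^2\vartheta=5\gamma/(n-1)$, and put $\mu:=\cos^n\vartheta$. Then $\mu\ge e^{-5\gamma}=3\varepsilon_0$. Differentiating the identity $\mathbb E e^{\mathrm i\vartheta a^Tx}=\cos^n\vartheta$ twice gives

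$$\mathbb E\big[f\,e^{\mathrm i\vartheta a^Tx}\big]=\mu\Big(1-\frac{(n-1)\tan^2\vartheta}\gamma\Big)=-4\mu. \tag{7}$$

Put $L:=Mn/\varepsilon_0$. Call $a$ bad if $u_l(a)>L\,\mathbb Eu_l$ for some $l$, and define bad points $x$ in the same way. Each kind of bad point has measure at most $M/L$. Obtain $\bar u_l$ and $\bar v_l$ by setting the functions to zero at bad points, and put $\bar f:=\sum_l\bar u_l\bar v_l$. Then

$$\mathbb E|\bar f-f|\le\varepsilon_0+2nM/L=3\varepsilon_0\le\mu. \tag{8}$$

Let $s:=1+\tan^2\vartheta$. The operator with kernel $e^{\mathrm i\vartheta a^Tx}$ multiplies the Fourier coefficients of degree $k$ by $\mu(\mathrm i\tan\vartheta)^k$. By the inequalities of Beckner and Hölder,

$$\big|\mathbb E\big[\bar u_l\bar v_l\,e^{\mathrm i\vartheta a^Tx}\big]\big|\le\mu\,\|\bar u_l\|_s\|\bar v_l\|_s\le\mu\,L^{2(s-1)}\,\mathbb Eu_l\,\mathbb Ev_l .$$

Summing over $l$ and using (7) and (8) gives $3\mu\le\mu L^{2(s-1)}(1+\varepsilon_0)$. Hence $L^{2(s-1)}\ge2$, that is, $L\ge2^{(n-1)/(10\gamma)}$. □

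Note that $f(a,\cdot)=(\gamma n-F_a)/(\gamma n)$.

*Proof of Corollary 1.* In each part we fix $\delta$, and take the least integer $D$ satisfying the lower bound in Theorem 1. Then $D=O(rt^7)$, and $3\le D\le n$ when $c$ is small and $n$ is large.

(i) Choose $\delta$ with $(1-\delta)^2(2-\varepsilon/2)>2-\varepsilon$. The relaxation $R$ has size $2^{O(n^{8c}\log n)}$. For small $c$, statement (A) applies to $R$ with $\varepsilon/2$. Inequality (2) with $k=2$ gives the result.

(ii) Choose $\delta$ with $(1-\delta)^3(1-\varepsilon/2)\ge1-\varepsilon$. The relaxation $R$ has size $\exp(O(cn/\log^2n))$. For small $c$, statement (B) applies with $\varepsilon/2$. Now use (2) with $k=3$.

(iii) Take $\delta=1/4$, so that $TF_a=F_a/4$. Suppose $\beta_{r,t}(F_a)\le\gamma n$ for all $a$. By (1), $\beta_R(F_a)\le4\gamma n$ for all $a$. By linear programming duality, each function $4\gamma n-F_a$ is a nonnegative combination of $1$ and the slacks of $R$, taken at the evaluations. Lemma 8, with $4\gamma$ in place of $\gamma$ and with $f'=f$, shows that $R$ has size $2^{\Omega(n/\gamma)}$. But its size is $2^{O(c\log(1/c)\,n)}$, which is a contradiction for small $c$. □

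The recent preprint [25] reports the stronger bound $\exp(\Omega(n))$ in (B). With that bound, the same proof gives (ii) for $m\le2^{cn}$ and $rt^7\le cn$.

*Proof of Corollary 2.* (i) Apply Theorem 2(i) with $\varepsilon/2$. Add to $R$ the $O(n^3)$ inequalities $\lambda(1_\sigma)\ge0$ for assignments $\sigma$ to three variables, so that all objectives are bounded on $R$. Since $p^{2/3}\log^3n\le n/\log^{7/3}n$, the size of $R$ is $\exp(O(cn/\log^2n))$. For small $c$, statement (B) with $\varepsilon/2$ gives an instance with the required optimum and with $\beta_R(F)>1-\varepsilon/2$. Since $F\ge0$, we obtain

$$\beta_1(F)\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon .$$

(ii) Suppose $\beta_r(F_a)\le\gamma n$ for all $a$. Apply Theorem 2(ii) with the constant $\varepsilon_0$ of Lemma 8, and add the constant function to $\mathcal D$. For each $a$, add $\gamma n-\beta_r(F_a)$ to the function that approximates $\beta_r(F_a)-F_a$, and divide by $\gamma n$. This produces a function $f'$ as in Lemma 8, with $M=|\mathcal D|$. Hence $\log|\mathcal D|=\Omega(n/\gamma)$.

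On the other hand, Theorem 2(ii) gives

$$\log|\mathcal D|=O\big(\log (m+1)+r^{5/3}p^{2/3}\log^3n\big)=O(c^{1/3}n),$$

where the implied constant depends only on $\gamma$. This is a contradiction for small $c$. □
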